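# Implicit vs Unfolded Fixed Points: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded graph neural networks (UGNNs) descend an energy and therefore have symmetric propagation weights, while implicit graph neural networks (IGNNs) have no such constraint. The main equivalency theorem of Yang et al. (2025) says that, with linear activations, a UGNN can nonetheless reproduce any IGNN fixed point to arbitrary precision, up to linear input and output maps. We prove this assertion in a few lines, with zero error and with diagonal weights. The proof uses only that finite-dimensional subspaces are closed and that injective endomorphisms of them are surjective. The formula printed in the original theorem is more restrictive than the assertion it was meant to express, and it is false: we give a four-node counterexample and show that it holds for all data exactly when the IGNN weight has real spectrum. Our corrected theorem keeps the original hypotheses. It uses a hidden dimension that grows with the graph, and we show that this growth is unavoidable.

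## 1 Introduction

Graph neural networks compute node embeddings by repeatedly passing information along edges, and two families of models do so until an equilibrium is approached. An *implicit* GNN defines its embeddings through a fixed-point equation (Gu et al., 2020). An *unfolded* GNN obtains them by descending a graph-regularized energy, such as that of Zhou et al. (2004). Because the second kind of layer comes from a gradient, its propagation weight is symmetric.

Yang et al. (2025), in work first posted in 2021, ask whether this symmetry costs any expressiveness. Their answer for linear activations, the theorem in their Section 6.1, is that it does not. We take this to be their main theorem, since it is the one asserting that the two model classes are equivalent. Their convergence results and their finite-depth simulation of graph convolutional networks are separate, and we do not treat them.

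The published argument passes through the Jordan form, the density of diagonalizable matrices, continuity of the fixed point, a complex version of the theorem, and a conversion back to real matrices. One of these steps is invalid, and we know of no other proof or correction.

We fix notation in Section 2 and review the original claim in Section 3. Section 4 gives the corrected theorem, and Section 5 shows why the correction is needed. Complete proofs are in the Appendix, and none uses a result of the original paper. Our contributions are the following:

- We give a short proof that every well-posed linear IGNN is reproduced *exactly* by a linear UGNN with diagonal weights and a linear readout (Theorem 1).
- We show that the new weights can be made independent of the features. For contractive models they can also be made independent of the graph, with geometrically small error (Corollary 2 and Theorem 3).
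- We do not prove the printed formula in general, because it is false. We determine the weights for which it holds (Proposition 4), and show that no repair can keep the width bounded in terms of the IGNN width alone (Proposition 5).

## 2 Basic Setup

Let $P\in\mathbb R^{n\times n}$ be any propagation operator on a graph with $n$ nodes. Write $F=f(X;W_x)\in\mathbb R^{n\times d}$ for the output of a base predictor on the node features $X$. A linear IGNN with weight $W_p\in\mathbb R^{d\times d}$ has the fixed-point equation

$$Y^*=PY^*W_p+F. \tag{1}$$

We call (1) *well-posed* if it has exactly one solution. Equivalently, the linear map

$$\Phi(Y)\triangleq Y-PYW_p$$

is injective on $\mathbb R^{n\times d}$. This does not require $P$ to be symmetric or the iteration to be contractive.

A linear UGNN of width $d'$ has the fixed-point equation

$$Y'=PY'W_p^s+F\tilde W_x, \tag{2}$$

where $W_p^s\in\mathbb R^{d'\times d'}$ is symmetric and $\tilde W_x\in\mathbb R^{d\times d'}$. A *linear readout* multiplies $Y'$ on the right by a $d'\times d$ matrix. The input map $\tilde W_x$ can be merged into $f$ and the readout into the output layer, so neither changes the model class.

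We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{\mathcal F}$ for the Frobenius norm.

## 3 Overview of the Original Equivalency Claim

The printed theorem states that if (1) is well-posed and $\epsilon>0$, then there are $Y'$, $\tilde W_x$, a right-invertible $T\in\mathbb R^{d\times d'}$ and a symmetric $W_p^s$ such that

$$Y'T=PY'TW_p^s+F\tilde W_x,\qquad \|Y'-Y^*\|_{\mathcal F}<\epsilon. \tag{3}$$

There $Y'$ is declared to be $n\times d'$, but both parts of (3) need it to have $d$ columns. When discussing (3) we therefore take $Y'\in\mathbb R^{n\times d}$ and allow any $d'\ge d$. We also let all of these objects depend on $\epsilon$, which is the weakest reading.

Yang et al. (2025) interpret (3) as saying that some solution of (2), after a linear readout, is arbitrarily close to $Y^*$. We call this the *equivalency assertion*. Formula (3) demands more, since it forces the UGNN embedding $Y'T$ to have rank at most $d$ however large $d'$ is.

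The proof in their Appendix E.3 perturbs $W_p$ to a matrix $R\Lambda R^{-1}$ with $\Lambda$ complex diagonal, and then uses $\Lambda$ as a Hermitian weight. A diagonal matrix is Hermitian only when its entries are real. For non-real eigenvalues, the resulting real $2d\times 2d$ weight is not symmetric, so the argument establishes neither (3) nor the equivalency assertion.

## 4 Can Symmetric Weights Reproduce Every Linear IGNN?

In this section we first establish the equivalency assertion in full generality. We then reduce the dependence of the new weights on the data.

### 4.1 Exact Fixed-Point Equivalency

The correction is to move $T$ out of the fixed-point equation and into the comparison with $Y^*$. The hypotheses are unchanged, and every matrix has the shape originally declared for it.

**Theorem 1.** *Let (1) be well-posed, and fix $\delta\in(0,1)$ with $\delta\|P\|_2<1$. Then there exist $d'\le n+d$, matrices $Y'\in\mathbb R^{n\times d'}$ and $\tilde W_x\in\mathbb R^{d\times d'}$, a right-invertible $T\in\mathbb R^{d\times d'}$, and a diagonal $W_p^s$ with diagonal entries in $(0,\delta)$, such that*

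$$Y'=PY'W_p^s+F\tilde W_x,\qquad Y'T^\top=Y^*.$$

*If $Y^*$ has rank $d$, one can take $d'\le n$.*

The proof, in Appendix A.1, makes no attempt to symmetrize $W_p$. It considers the span of all fixed points of width-one UGNNs. This subspace contains the columns of $F$ and is invariant under $P$, so (1) can be solved inside it. No eigenvalues, canonical forms or complex numbers are involved.

Since $\|P\|_2\|W_p^s\|_2<1$, the UGNN iteration converges to $Y'$ from every initialization, even when the IGNN iteration diverges. In the energy-based setting, where $P=I-\tilde L$ with $\tilde L$ symmetric positive semi-definite, a column $z=sPz+Fb$ of $Y'$ is the unique minimizer of

$$\Big\|z-\frac{Fb}{1-s}\Big\|^2+\frac{s}{1-s}\,z^\top\tilde Lz .$$

Thus the model is a collection of independent copies of the energy of Zhou et al. (2004).

The ideas behind Theorem 1 have precedents in other fields. It is classical that the solution of a Sylvester equation has its columns in the Krylov space generated by the right-hand side (de Souza and Bhattacharyya, 1981; see Simoncini, 2016). Spans of resolvents are the rational Krylov spaces of Ruhe (1984), and Liu et al. (2018) use the fact that PageRank vectors with different damping factors share one Krylov space. Summing first-order graph recursions is the parallel ARMA filter of Loukas et al. (2015) and Isufi et al. (2017).

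One could assemble a proof from these ingredients using the Cayley–Hamilton theorem and partial fractions. Working directly with the span of the fixed points removes both steps.

### 4.2 Weights That Do Not Depend on the Data

The weights in Theorem 1 may depend on $P$ and $F$, as the original statement allows. The dependence on $F$ is easily removed.

**Corollary 2.** *With the width bound replaced by $d'\le(n+1)d$, the matrices $W_p^s$, $\tilde W_x$ and $T$ of Theorem 1 can be chosen to work for all $F\in\mathbb R^{n\times d}$ at once.*

In the usual contractive regime, allowing a small error also removes the dependence on the graph.

**Theorem 3.** *Let $\|W_p\|_2<r<1$ and let $m\ge1$ be an integer. For $d'=md$, there exist a diagonal $W_p^s$ with diagonal entries in $(0,1)$, a matrix $\tilde W_x$ and a right-invertible $T$, depending only on $W_p$, $r$ and $m$, with the following property. For every $n$, every $P$ with $\|P\|_2\le1$ and every $F$, the solutions of (1) and (2) satisfy*

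$$\|Y'T^\top-Y^*\|_{\mathcal F}\le r^m\|Y^*\|_{\mathcal F}.$$

For fixed $r$, relative error $\epsilon$ therefore costs width $O(d\log(1/\epsilon))$ on all such graphs simultaneously. The error formula in the proof is of the type familiar from the ADI method for Sylvester equations (Flagg and Gugercin, 2012; Simoncini, 2016).

## 5 How Much of the Original Formulation Can Be Kept?

Theorem 1 gives up the rank restriction implicit in (3), as well as the width $2d$ targeted by the original proof. We now show that neither can be kept.

### 5.1 The Printed Formula Requires a Real Spectrum

**Proposition 4.** *For $W_p\in\mathbb R^{d\times d}$, the following are equivalent:*

1. *Formula (3) can be satisfied for every $\epsilon>0$ and all $P,F$ for which (1) is well-posed.*
2. *All eigenvalues of $W_p$ are real.*

In particular, the proof shows that (3) fails for all sufficiently small $\epsilon$ when

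$$W_p=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix},\qquad F=\begin{bmatrix}I_2\\-W_p\end{bmatrix}. \tag{4}$$

Here $P$ is the adjacency matrix of two disjoint edges, and $F=XW_x$ with $X=F$ and $W_x=I$. Since $\|P\|_2\|W_p\|_2=1/2$, the counterexample is an ordinary contractive IGNN on an undirected graph.

### 5.2 The Width Must Grow with the Graph

**Proposition 5.** *Let $P$ be half the adjacency matrix of the path on $n\ge3$ nodes. Let $F=[\,e_1\ \ 0\,]$, where $e_1$ is the indicator of an endpoint, and let $W_p$ be as in (4). There is $\epsilon_n>0$ such that*

$$\|Y'R-Y^*\|_{\mathcal F}\ge\epsilon_n$$

*for every solution $Y'$ of any equation (2) of width $d'\le n-2$, and every $R\in\mathbb R^{d'\times2}$. Moreover, $Y^*$ has rank $2$.*

On this example, arbitrary precision requires width at least $n-1$, while Theorem 1 is exact with width at most $n$.

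The closest analogue we know concerns sequence models. Ran-Milo et al. (2024) record a Vandermonde proof that real diagonal state space models are universal over a finite horizon. They also show that oscillatory maps force the dimension of such models to grow with the horizon.

## 6 Conclusions

We have revisited the equivalency of linear IGNNs and UGNNs, with the following outcomes:

- The equivalency assertion is true for every well-posed IGNN. It holds exactly, with diagonal weights, and follows from a single invariant subspace.
- The printed formula is valid for all data only when the IGNN weight has real spectrum.
- Symmetry has a cost in width. Exact reproduction can require width linear in the number of nodes, whereas approximating a contractive model requires only a factor logarithmic in the inverse error.

These results concern representation only. The readout $T$ may have large entries, and we make no claim that training will find it.

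## Appendix A. Proofs Related to Equivalency

### A.1 Proof of Theorem 1

Call $z\in\mathbb R^n$ a *channel* if $z=sPz+Fb$ for some $s\in(0,\delta)$ and $b\in\mathbb R^d$. Let $V\subseteq\mathbb R^n$ be the span of all channels.

The channel $(I-sP)^{-1}Fb$ tends to $Fb$ as $s\to0$. Since $V$ is closed, $Fb\in V$ for every $b$. Each channel then satisfies $Pz=(z-Fb)/s\in V$, so $PV\subseteq V$.

Consequently $\Phi(Y)=Y-PYW_p$ maps the space $V^d$ of $n\times d$ matrices with columns in $V$ into itself. It is injective, so it maps $V^d$ onto $V^d$. Since $F\in V^d$, we get $Y^*\in V^d$.

Choose a basis of $V$ consisting of channels $z_j=s_jPz_j+Fb_j$, where $1\le j\le k$ and $k\le n$. With $Z=[z_1\cdots z_k]$, we have

$$Z=PZ\,\mathrm{diag}(s_1,\dots,s_k)+F\,[b_1\cdots b_k],\qquad ZC=Y^*$$

for some $C\in\mathbb R^{k\times d}$.

If $Y^*$ has rank $d$, then so does $C$, and we take $Y'=Z$ and $T=C^\top$. Otherwise, append $d$ zero channels (with $s=\delta/2$ and $b=0$), and take $Y'=[\,Z\ \ 0\,]$ and $T=[\,C^\top\ \ I_d\,]$. ∎

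### A.2 Proof of Corollary 2

Stack a basis $F_1,\dots,F_{nd}$ of $\mathbb R^{n\times d}$ vertically into a matrix $\hat F$, and let $\hat P=\mathrm{diag}(P,\dots,P)$. The stacked equation is well-posed and $\|\hat P\|_2=\|P\|_2$, so Theorem 1 gives weights that work for every $F_i$. For fixed weights, the unique solutions of (1) and (2) are linear in $F$. Hence the same weights work for every $F$.

By the Cayley–Hamilton theorem for $P$, each $(I-s\hat P)^{-1}$ is a polynomial in $\hat P$ of degree less than $n$. All channels therefore lie in the column span of $[\hat F,\hat P\hat F,\dots,\hat P^{n-1}\hat F]$. Thus $k\le nd$ in the construction above, and $d'\le nd+d$. ∎

### A.3 Proof of Theorem 3

Put $\delta=(r-\|W_p\|_2)/(1+r)\in(0,1)$, so that $(\|W_p\|_2+\delta)/(1-\delta)=r$. Choose distinct $s_1,\dots,s_m\in(0,\delta)$, and define

$$q(x)=\prod_j(x-s_j),\qquad L_j(x)=\frac{q(x)}{q'(s_j)(x-s_j)}.$$

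The Lagrange polynomials $L_j$ sum to $1$. Set

$$W_p^s=\mathrm{diag}(s_1I_d,\dots,s_mI_d),\qquad \tilde W_x=[I_d\cdots I_d],\qquad T=[L_1(W_p)^\top\cdots L_m(W_p)^\top].$$

Then $T\tilde W_x^\top=I_d$, so $T$ is right-invertible. With $R_j=(I-s_jP)^{-1}$, the solution of (2) is $Y'=[R_1F\cdots R_mF]$.

Equation (1) can be rewritten as $Y^*-R_jF=R_jPY^*(W_p-s_jI)$. Multiplying on the right by $L_j(W_p)$ and summing over $j$ gives

$$Y^*-Y'T^\top=\Big(\sum_j\frac{R_jP}{q'(s_j)}\Big)Y^*q(W_p)=\Big(\prod_jR_jP\Big)Y^*q(W_p).$$

The last step evaluates at $P$ the identity

$$\sum_j\frac{x}{q'(s_j)(1-s_jx)}=\prod_j\frac{x}{1-s_jx},$$

which is $\sum_jL_j(1/x)=1$ divided by $q(1/x)$. The claim follows from $\|R_jP\|_2\le1/(1-\delta)$ and $\|q(W_p)\|_2\le(\|W_p\|_2+\delta)^m$. ∎

## Appendix B. Proofs Related to the Original Formulation

### B.1 Proof of Proposition 4

*Condition 2 implies condition 1.* This is the argument of Yang et al. (2025), in the case where it is valid. Triangularize $W_p$ over $\mathbb R$ and perturb the diagonal entries so that they are distinct. This gives matrices $W'=T\Lambda T^{-1}$ arbitrarily close to $W_p$, with $T$ real and $\Lambda$ real diagonal.

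Since $\Phi$ is invertible and inversion is continuous, the equation $Y'=PY'W'+F$ has a unique solution for $W'$ near $W_p$, and this solution tends to $Y^*$ as $W'\to W_p$. Multiplying by $T$ gives $Y'T=PY'T\Lambda+FT$, which is (3).

*Condition 1 implies condition 2.* Choose $c>0$ with $c\|W_p\|_2<1$, and let

$$P=c\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix},\qquad F=\begin{bmatrix}I_d\\-cW_p\end{bmatrix},\qquad Y^*=\begin{bmatrix}I_d\\0\end{bmatrix}.$$

Then $Y^*$ solves (1), and it is the only solution by contraction. Example (4) is an instance with $c=1$.

Suppose (3) holds. The matrix $G=TT^\top$ is positive definite, and multiplying (3) on the right by $T^\top G^{-1}$ gives

$$Y'=PY'M+FC,\qquad M=TW_p^sT^\top G^{-1},\qquad C=\tilde W_xT^\top G^{-1}.$$

Because $G^{-1/2}MG^{1/2}$ is symmetric, the $d\times d$ matrix $M$ has real spectrum.

Let $Y_1$ and $Y_2$ be the upper and lower blocks of $Y'$. The block equations are $Y_1=cY_2M+C$ and $Y_2=cY_1M-cW_pC$. Eliminating $C$ yields

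$$(Y_1+cW_pY_2)\,M=W_pY_1+Y_2/c.$$

As $\epsilon\to0$, we have $Y_1\to I_d$ and $Y_2\to0$, so $M\to W_p$. By continuity of eigenvalues, $W_p$ has real spectrum. ∎

### B.2 Proof of Proposition 5

Number the nodes along the path. For $0\le j<n$, the last nonzero entry of $P^je_1$ is in position $j+1$. Hence every polynomial $g$ satisfies

$$g(P)e_1=0\ \text{ and }\ \deg g<n\quad\Longrightarrow\quad g=0. \tag{5}$$

Equation (1) is well-posed because $\|P\|_2\|W_p\|_2\le1/2$. Its solution is $Y^*=[\,y\ \ Py/2\,]$, where $(I+P^2/4)y=e_1$. The matrix $(I+P^2/4)Y^*=[\,e_1\ \ Pe_1/2\,]$ has rank $2$, and therefore so does $Y^*$.

Now let $Y'$ solve (2). By appending zero columns, we may assume that its width is $k=n-2$. Diagonalizing $W_p^s$ orthogonally shows that the column space of $Y'$ is spanned by vectors $z_1,\dots,z_k$ with $(I-s_jP)z_j\in\mathbb Re_1$ and $s_j\in\mathbb R$. Put $\theta_j=\arctan s_j$, and define

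$$D_\theta(x)=\prod_{j=1}^k(\cos\theta_j-x\sin\theta_j),\qquad \mathcal K=\{h(P)e_1:\ h\in\mathbb R[x],\ \deg h<k\}.$$

The $j$-th factor of $D_\theta(P)$ sends $z_j$ into $\mathbb Re_1$. Thus $D_\theta(P)u\in\mathcal K$ for every $u$ in the column space of $Y'$.

If no $\epsilon_n>0$ exists, then a sequence of such vectors $u$, each with its own $\theta$, converges to $y$. The cube $[-\pi/2,\pi/2]^k$ is compact and $\mathcal K$ is closed. Passing to a subsequence therefore gives $D_\theta(P)y=h(P)e_1$ for some $\theta$ in the cube and some $h$ with $\deg h<k$.

Multiplying by $I+P^2/4$ gives $g(P)e_1=0$, where

$$g(x)=D_\theta(x)-(1+x^2/4)\,h(x),\qquad \deg g\le k+1<n.$$

By (5), $g=0$. But $g(2i)=\prod_j(\cos\theta_j-2i\sin\theta_j)\ne0$, a contradiction. ∎
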